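\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent\textbf{Proof:}\ }{\hfill$\square$\par\medskip}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ft}{\mathfrak{t}}
\newcommand{\fm}{\mathfrak{m}}

\title{Trees, Series-Parallel Graphs and Potential-Independent Monostability of Consensus on Compact Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the Laplacian flow on a nontrivial compact connected Lie group, with a coupling potential that is invariant under conjugation and inversion. Call a connected weighted graph monostable if the flow has no attractor disjoint from consensus. We ask which graphs are monostable whatever the shape of the potential. For potentials that increase along shortest geodesics, they are exactly the trees if the group is not simply connected, and exactly the series-parallel graphs if it is simply connected of rank at least two. For polar potentials, they are exactly the trees on every group except $SU(2)$. On $SU(2)$ the two classes of potentials give the same minor-closed family, which has bounded treewidth. It contains all graphs of treewidth at most three, and it omits $K_5$ and a planar graph with eight nodes; its full list of excluded minors is not determined. None of these answers depends on the positive edge weights. We also show that a compact connected group admits a $G$-polar Morse function if and only if it is a product of circles and copies of $SU(2)$.
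\end{abstract}

\section{Introduction}

Coordination problems for oscillators, spacecraft and robots ask a network of agents to agree on a point of a compact Lie group. The usual protocol joins neighbors by springs and lets the network descend the total energy. With linear springs in Euclidean space, this succeeds on every connected graph. On the circle it succeeds from almost every initial state on a tree \cite{CM}, but a long cycle can settle into a twisted state \cite{WSG}.

Seshan, Banavar and Mahindrakar \cite{SBM} extend this Laplacian flow to Lie groups with a bi-invariant metric. They specify the spring by axioms, and call a function satisfying them \emph{$G$-polar Morse}. Their result for trees therefore concerns a whole class of springs at once. They ask whether such functions exist on every compact group, and which further graphs, complete graphs for instance, reach consensus almost globally.

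Most other work fixes the potential or designs it. Markdahl \cite{Mar} shows that, for geodesic and chordal coupling, long cycles are multistable on closed manifolds that are not simply connected. On spheres of dimension at least two, every connected graph synchronizes if the potential satisfies a differential inequality \cite{MTG,CRMB}, and a similar result holds for chordal coupling on simply connected real Stiefel manifolds \cite{MB}. On $SO(3)$ the potential can be tuned to the graph \cite{TAV}. The results closest to our question are two examples of Criscitiello, Rebjock, McRae and Boumal \cite{CRMB}. They give monotone potentials with spurious local minima for $K_4$ on $\mathbb{S}^2$ and for $K_n$, $n\geq5$, on the circle.

The force law of a real network is often known only qualitatively. This suggests the following question. \emph{Which graphs share with trees the property that no admissible potential can create an attractor away from consensus?} A network without such an attractor is called monostable. We consider two classes of invariant potentials (Definition \ref{def:pot}). The \emph{polar} potentials, which include the $G$-polar Morse functions, have a negative Hessian direction at each critical point other than the identity. The \emph{attractive} potentials increase along shortest geodesics from the identity. For a nontrivial compact connected group $G$ and a connected graph with any given positive weights, we prove the following.

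\begin{enumerate}
\item If $G$ is simply connected of rank at least two, the graph is monostable for every attractive potential if and only if it is series-parallel, that is, has no $K_4$ minor (Theorem \ref{thm:sp}). This is the main result.
\item If $G$ is not simply connected, the graph is monostable for every attractive potential if and only if it is a tree (Theorem \ref{thm:pi1}).
\item If $G\not\cong SU(2)$, the graph is monostable for every polar potential if and only if it is a tree (Theorem \ref{thm:polar}).
\item On $SU(2)$, both classes of potentials single out the graphs that cannot hold the sphere $\mathbb{S}^3$ as a net of inextensible cables (Theorem \ref{thm:cable}).
\item All graphs of treewidth at most three are of this kind. On them, the first and second-order flows on $SU(2)$ reach consensus almost globally for every real-analytic polar potential (Theorem \ref{thm:tw}).
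\item The graph $K_5$ and the planar hexagonal bipyramid can hold $\mathbb{S}^3$. Hence the family in item 4 has bounded treewidth (Theorem \ref{thm:obs}).
\item $G$ admits a $G$-polar Morse function if and only if $G\cong(\mathbb{S}^1)^m\times SU(2)^k$ (Theorem \ref{thm:morse}). This settles the existence question of \cite{SBM}.
\end{enumerate}

In item 1 we prove monostability, which is weaker than almost global convergence. For $SU(2)$ we do not find all the excluded minors.

\section{Mathematical Preliminaries}

\subsection{Graph Theoretic Preliminaries}

Throughout, $\cG$ is a connected graph on the nodes $1,\dots,n$, $n\geq2$, with edge set $\mathcal{E}$ and a weight $a_{ij}=a_{ji}>0$ on each edge. A \emph{contraction} of $\cG$ is obtained by partitioning the nodes into connected parts and merging each part into one node. A \emph{minor} is a subgraph of a contraction. Thus $\cG$ has a $K_r$ minor if and only if it contracts onto $K_r$. It is a tree if and only if it has no $K_3$ minor, and it is called \emph{series-parallel} if it has no $K_4$ minor. The following facts will be used.
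\begin{itemize}
\item A series-parallel graph is a spanning subgraph of a \emph{2-tree}, a graph grown from one edge by repeatedly joining a new node to both ends of an existing edge \cite{Bod}.
\item A graph has treewidth at most $d$ if and only if its nodes can be numbered so that, for each $k$, the component $B_k$ of $k$ in the subgraph induced on $\{1,\dots,k\}$ has at most $d$ neighbors outside $B_k$. This is the usual description by elimination orderings.
\item A minor-closed family has finitely many excluded minors \cite{RS20}, and it has bounded treewidth if it omits a planar graph \cite{RS5}.
\end{itemize}

\subsection{Geometric and Group Theoretic Preliminaries}

Let $G$ be a nontrivial compact connected Lie group with identity $e$, Lie algebra $\mathfrak{g}$ and a fixed bi-invariant metric. Write $\rho(g)$ for the distance from $e$ to $g$. Let $\Omega$ be the set of $X\in\mathfrak{g}$ for which $t\mapsto\exp tX$ is a shortest geodesic on some interval $[0,1+\epsilon]$. It is open and star-shaped, and $\exp$ maps it diffeomorphically onto the complement of the cut locus of $e$.

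Fix a maximal torus $\mathbb{T}$ with Lie algebra $\ft$. For a positive root $\alpha$, the map $\Ad_{\exp Y}$, $Y\in\ft$, rotates the root plane $\fm_\alpha$ through the angle $\alpha(Y)$. The coroot $\alpha^\vee\in\ft$ satisfies $\alpha(\alpha^\vee)=2$. We identify the subalgebra $\mathbb{R}\alpha^\vee\oplus\fm_\alpha$ with the imaginary quaternions so that $\alpha^\vee=\mathbf{i}$.

If $G$ is simply connected, each $g$ is conjugate to $\exp q(g)$ for a unique point $q(g)$ of the \emph{alcove}
\[
\mathfrak{A}=\{Y\in\ft:\ 0\leq\alpha(Y)\leq2\pi\text{ for all positive roots }\alpha\}.
\]
The map $q$ is continuous, and $q(g^{-1})$ is a linear function of $q(g)$. For $Y\in\mathfrak{A}$ the geodesic $\exp tY$, $0\leq t\leq1$, is shortest. We need the following convexity and connectedness theorem.

\begin{thm}\cite{MW,AMM}\label{thm:convex}
Let $G$ be compact, connected and simply connected.
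\begin{enumerate}[(a)]
\item The set $\Delta=\{(q(a),q(b),q(c)):a,b,c\in G,\ abc=e\}$ is convex.
\item For conjugacy classes $C_1,C_2$ and $c\in G$, the set $\{(a,b)\in C_1\times C_2:ab=c\}$ is connected or empty.
\end{enumerate}
\end{thm}
These are also the untwisted cases of \cite[Theorems 1.1 and 1.2]{Mei}, the second applied to the fusion product $C_1\times C_2$.

\subsection{Review of the Laplacian Flow}

Call a function $V$ on $G$ \emph{invariant} if it is smooth and $V(hgh^{-1})=V(g)=V(g^{-1})$ for all $g,h$. With the errors $E_{ij}=g_j^{-1}g_i$ and the velocities $v_i=g_i^{-1}\dot g_i$, the total energy and the two flows of \cite{SBM} are
\begin{align}
V_T(g_1,\dots,g_n)&=\sum_{\{i,j\}\in\mathcal{E}}a_{ij}V(E_{ij}),\nonumber\\
\text{First-order:}\qquad v_i&=-k_P\,\mathfrak{grad}^iV_T,\label{first}\\
\text{Second-order:}\qquad \dot v_i&=-k_P\,\mathfrak{grad}^iV_T-k_Dv_i.\label{second}
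\end{align}
Here $k_P,k_D>0$, and $\mathfrak{grad}^i$ is the gradient in $g_i$, left translated to $\mathfrak{g}$. The \emph{length} of an edge is $\rho(E_{ij})$. The consensus manifold is $M_C=\{(g,\dots,g):g\in G\}$. The group $G\times G$ acts on configurations by $g_i\mapsto ag_ib^{-1}$, and this preserves the conjugacy class of every error.

\begin{defn}
A \textbf{trap} is a nonempty open set $U\subset G^n$ whose closure misses $M_C$ and which satisfies $\inf_UV_T<\min_{\partial U}V_T$. The weighted graph is \textbf{monostable} for $V$ if there is no trap.
\end{defn}

The next lemma collects standard facts about gradient flows. An attractor means a nonempty compact invariant set that is asymptotically stable.

\begin{lem}\label{lem:flow}
\begin{enumerate}[(a)]
\item A trap exists if and only if \eqref{first} has an attractor disjoint from $M_C$. In that case each of the two flows stays away from consensus for a nonempty open set of initial states.
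\item If every $p\in G^n$ lies in a connected subset of $\{V_T\leq V_T(p)\}$ that meets $M_C$, the graph is monostable.
\item If the Hessian of $V_T$ has a negative eigenvalue at every critical point outside $M_C$, the graph is monostable. If moreover $V$ is real-analytic, both flows converge to consensus from almost every initial state.
\end{enumerate}
\end{lem}

\begin{pf}
(a) Given a trap $U$, take a regular value $c$ strictly between $\inf_UV_T$ and $\min_{\partial U}V_T$. The flow \eqref{first} maps the compact set $U\cap\{V_T\leq c\}$ into its interior, so this set contains an attractor. For \eqref{second}, the energy $\frac12|v|^2+k_PV_T$ does not increase, so states in $U$ with energy below $k_Pc$ never leave $U$.

Conversely, let $U$ be an open neighborhood of the attractor whose closure lies in its basin and misses $M_C$. No point of $\partial U$ is an equilibrium, and each one flows to the attractor. Hence $V_T$ on $\partial U$ strictly exceeds its minimum on the attractor.

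(b) If $p\in U$ and $V_T(p)<\min_{\partial U}V_T$, such a connected set cannot leave $U$.

(c) A trap contains a local minimum, which proves the first claim. For analytic $V$, the solutions of \eqref{first} converge by {\L}ojasiewicz's theorem. For \eqref{second}, put $f=\mathfrak{grad}\,V_T$ and $\mathcal{L}=\frac12|v|^2+k_PV_T+\epsilon\langle f,v\rangle$. For small $\epsilon>0$ we have $\dot{\mathcal{L}}\leq-c(|v|+|f|)^2$ with $c>0$, while the gradient of $\mathcal{L}$ and the vector field are $O(|v|+|f|)$. The solutions are bounded, so they converge by \cite[Theorem 2.2]{AMA}.

A Hessian eigenvalue $\mu<0$ gives either linearization a positive eigenvalue, namely $-k_P\mu$ or a root of $\lambda^2+k_D\lambda+k_P\mu$. The solutions converging to such equilibria lie in countably many flow images of local center-stable manifolds of positive codimension \cite[Theorem III.7]{Shub}. They therefore form a null set.
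\end{pf}

\section{The notions of Polar and Attractive Potentials}

\begin{defn}\label{def:pot}
A \textbf{potential} is an invariant function $V$ whose Hessian at $e$ is positive definite. It is called
\begin{itemize}
\item \textbf{polar} if its Hessian has a negative eigenvalue at every critical point other than $e$;
\item \textbf{attractive} if $\frac{d}{dt}V(\exp tX)\big|_{t=1}>0$ for every nonzero $X\in\Omega$.
\end{itemize}
\end{defn}

A polar spring has no stable rest position other than agreement. An attractive spring pulls two agents closer whenever they are off each other's cut locus. The functions $\mathrm{Re}\,\mathrm{tr}(I-g)$ on $SO(n)$ and $U(n)$, with the usual metrics, have both properties.

A $G$-polar Morse function in the sense of \cite{SBM} is a Morse function whose only local minimum is $e$, which is symmetric under inversion, whose critical points form a subgroup, and whose left and right translated gradients agree.

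\begin{thm}\label{thm:morse}
Every $G$-polar Morse function is a polar potential. A compact connected group $G$ admits one if and only if $G\cong(\mathbb{S}^1)^m\times SU(2)^k$ for some $m,k\geq0$.
\end{thm}

\begin{pf}
Let $\xi$ be the left translated gradient of $V$ at $g$. The derivative of $V(e^{tX}ge^{-tX})$ at $t=0$ is $\langle\Ad_g\xi-\xi,X\rangle$. Since $G$ is connected, the condition on the two gradients is equivalent to conjugation invariance. This gives the first claim. It also shows that all critical points are central, because they are isolated and conjugacy classes are connected.

Now let $c^2=e$. The map $g\mapsto cg^{-1}c^{-1}$ preserves every invariant function and sends $ce^X$ to $ce^{-X}$. Hence
\begin{equation}\label{invol}
\text{every $c$ with $c^2=e$ is a critical point of every invariant function.}
\end{equation}

Suppose that a $G$-polar Morse function exists, and let $\Lambda=\{Y\in\ft:\exp2\pi Y=e\}$. For $Y\in\Lambda$, the element $\exp\pi Y$ is critical and hence central, so $\alpha(Y)$ is even for every root $\alpha$. Coroots lie in $\Lambda$, so all Cartan integers are even. Two roots that are neither proportional nor orthogonal have a Cartan integer $\pm1$. Therefore the positive roots $\alpha_1,\dots,\alpha_k$ are pairwise orthogonal.

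The map $Y\mapsto\sum_l\frac12\alpha_l(Y)\alpha_l^\vee$ now projects $\Lambda$ onto $\bigoplus_l\mathbb{Z}\alpha_l^\vee$, and all roots vanish on its kernel. So $G$ has the root datum of $(\mathbb{S}^1)^m\times SU(2)^k$ and is isomorphic to it. Conversely, on this group, with angles $\theta_l$ and unit quaternions $x_l$, the function
\begin{equation}\label{standard}
\sum_{l=1}^m(1-\cos\theta_l)+\sum_{l=1}^k(1-\mathrm{Re}\,x_l)
\end{equation}
is $G$-polar Morse, with critical subgroup $\{c:c^2=e\}$.
\end{pf}

\textbf{Note:} The trace functions on $SO(n)$, $n\geq3$, and $U(n)$, $n\geq2$, are offered as examples in \cite{SBM}, but they are not Morse. Their critical manifolds were described by Frankel \cite{Fra}. Definition \ref{def:pot} is made wide enough to include them.

\subsection{Building Blocks}

For $c=\exp X$ with $X\in\Omega$, put
\[
S(c)=\{\exp(t\,\Ad_hX):h\in G,\ |t|\leq1\},
\]
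and put $S(c)=G$ if $c$ is in the cut locus. Off the cut locus, $S(c)$ consists of the errors obtained by shortening $c$ along its geodesic, up to conjugation and inversion.

For $\delta>0$, let $\psi$ be a smooth function with $\psi=0$ on $(-\infty,0]$, $\psi'>0$ on $(0,\delta)$ and $\psi=1$ on $[\delta,\infty)$. Set $W_e=\psi(\rho)$. For $c=\exp X$ with $0\neq X\in\Omega$, let $\sigma(Y)$ be the squared distance from $Y/|Y|$ to the compact submanifold $\pm\Ad_G(X/|X|)$ of $\mathfrak{g}$. Define $W_c(e)=0$ and, for nonzero $Y\in\Omega$,
\[
W_c(\exp Y)=\psi(|Y|)\Big[1-\big(1-\psi(|Y|-|X|)\big)\big(1-\psi(\sigma(Y))\big)\Big].
\]
For small $\delta$, this is smooth and equals $1$ outside a compact subset of $\Omega$, so it extends to $G$ by the value $1$. It is smooth at $e$ because $\psi(|Y|)$ is flat there and the bracket is homogeneous of degree zero near $0$. Directly from the formula:
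\begin{enumerate}[(W1)]
\item $W_c$ is invariant, nonnegative and nondecreasing along shortest geodesics from $e$. It vanishes to infinite order at $e$ and equals $1$ near the cut locus.
\item The zero set of $W_c$ is $S(c)$. Near any given point outside $S(c)$, we have $W_c=1$ once $\delta$ is small enough.
\end{enumerate}

\begin{lem}\label{lem:exist}
Every $G$ carries an attractive potential and a polar potential.
\end{lem}

\begin{pf}
Take $2r$ less than the injectivity radius and put $u=(4r^2-\rho^2)^{-1}$. Let $h=-e^{-Nu}$ where $\rho<2r$, and $h=0$ elsewhere. This is a potential, and it is nondecreasing along shortest geodesics.

For nonzero $Y\in\Omega$, a function $W_{\exp tY}$ with $t$ slightly less than $1$ has positive radial derivative near $\exp Y$. Countably many such neighborhoods cover $\exp(\Omega\setminus\{0\})$. Adding the corresponding functions to $h$, with rapidly decreasing positive coefficients, gives an attractive potential.

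The Laplacian of $h$ is $Ne^{-Nu}(\nabla^2u-N|\nabla u|^2)$ where $\rho<2r$. Since $|\nabla u|^2=4\rho^2u^4$ and $\nabla^2u=O(u^4)$, it is nonpositive on $\{\rho\geq r\}$ for large $N$. Let $\chi$ be a radial bump function of mean one supported in $\{\rho<r\}$. The mean-zero solution $w$ of $\nabla^2w=\chi-1$ is invariant. For small $\epsilon>0$, the only critical point of $h+\epsilon w$ in $\{\rho\leq r\}$ is the nondegenerate minimum $e$, and elsewhere its Laplacian is negative. So it is polar.
\end{pf}

\subsection{Locked Configurations}

For $p\in G^n$, consider the compact set
\[
\cS(p)=\{g\in G^n:\ E_{ij}(g)\in S(E_{ij}(p))\text{ for every edge}\}.
\]
It contains $p$ and $M_C$.

\begin{defn}
A configuration $p\notin M_C$ is \textbf{locked} if it lies in a compact, relatively open subset $\cK$ of $\cS(p)$ on which each edge error is conjugate to $E_{ij}(p)$ or to its inverse.
\end{defn}

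Mechanically, no edge of a locked network can be shortened by a small motion within $\cS(p)$. The next lemma turns this rigidity into an energy well, in the spirit of Connelly's energy method for tensegrities \cite{Con82}. One potential has to serve all the edges, and the weights are given.

\begin{lem}\label{lem:lock}
Suppose that $\cG$, or a contraction of $\cG$, has a locked configuration. Then for every attractive potential $V_0$ there is an attractive potential $V$ that has a trap on $\cG$. It has the same critical points as $V_0$, with the same Hessians.
\end{lem}

\begin{pf}
A locked configuration of a contraction lifts to $\cG$ by placing all nodes of a part at one point. Since $S(e)=\{e\}$ and the parts are connected, the lift is locked. So let $p$ be locked on $\cG$. Let $W$ be the sum of the functions $W_c$ over the edge errors $c$ of $p$ that are off the cut locus.

Take $\delta$ small. By (W1) and (W2), near each edge error $c$ of $p$, every summand of $W$ either is constant or vanishes at $c$. Hence $W\geq W(c)$ near $c$, with equality only on $S(c)$. By invariance the same holds near all conjugates of $c^{\pm1}$.

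Therefore $\cK$ has an open neighborhood $U$ such that $\overline U\cap\cS(p)=\cK$, and $W_T\geq W_T(p)$ on $\overline U$ with equality only on $\cK$. As $M_C\subset\cS(p)\setminus\cK$, the set $U$ is a trap for $W$. It is then a trap for $V=V_0+NW$ when $N$ is large. By (W1), $V$ is attractive. Critical points of attractive potentials lie at $e$ or in the cut locus, where all derivatives of $W$ vanish.
\end{pf}

\section{Consensus on Trees and its Limits}

\subsection{Trees}

We first record the tree theorem of \cite{SBM} for the two classes of potentials.

\begin{lem}\label{lem:tree}
A tree is monostable for every polar potential and for every attractive potential.
\end{lem}

\begin{pf}
The position of one agent and the $n-1$ edge errors are independent coordinates on $G^n$. For polar $V$, an edge error different from $e$ at a critical point gives a negative Hessian direction, so Lemma \ref{lem:flow}(c) applies. For attractive $V$, shrink each error along a shortest geodesic and apply Lemma \ref{lem:flow}(b).
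\end{pf}

\subsection{Groups that are not Simply Connected}

The obstruction here is the closed geodesic used by Markdahl \cite{Mar} for long cycles. With a free choice of potential, three agents suffice.

\begin{thm}\label{thm:pi1}
Let $G$ be not simply connected. Then $\cG$ is monostable for every attractive potential if and only if it is a tree.
\end{thm}

\begin{pf}
By Lemmas \ref{lem:exist}, \ref{lem:lock} and \ref{lem:tree}, it suffices to lock $K_3$. Let $\exp tX$, $0\leq t\leq3$, be a shortest noncontractible loop. Its first half is a shortest geodesic, since a shortcut would form a shorter noncontractible loop with one of the two halves. Hence $X\in\Omega$.

Put $p=(e,\exp X,\exp2X)$. On $\cS(p)$, the triangle of shortest geodesics joining the agents depends continuously on the configuration. The set $\cK$ where it is noncontractible is therefore open and closed in $\cS(p)$. On $\cK$ the perimeter is at least $3|X|$ and each side is at most $|X|$, so each side equals $|X|$. Thus $p$ is locked.
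\end{pf}

\subsection{Polar Potentials}

\begin{thm}\label{thm:polar}
Let $G\not\cong SU(2)$. Then $\cG$ is monostable for every polar potential if and only if it is a tree. If it is not a tree, a polar potential with a trap can be chosen real-analytic, and also $G$-polar Morse if $G$ admits such functions.
\end{thm}

\begin{pf}
Let $\cG$ contain a cycle. We start from a polar potential $V_0$, taken to be \eqref{standard} when $G$ has that form. We will produce a trap without changing the critical points of $V_0$ or the Hessians there. In rank one, $G$ is $\mathbb{S}^1$ or $SO(3)$. The function $V_0=1-\cos\theta$ of the rotation angle is polar and attractive, so Lemma \ref{lem:lock} and the triangle of Theorem \ref{thm:pi1} do this. Assume now that $\dim\ft\geq2$.

\emph{Step 1: three agents.} Contract $\cG$ onto $K_3$, with parts $P_1,P_2,P_3$. Let $\bar a_{rs}$ be the total weight between $P_r$ and $P_s$. Choose $\rho_0$ below the injectivity radius so that $V_0$ has positive radial derivative on $\{0<\rho\leq\rho_0\}$. Let $\Gamma\subset O(\ft)$ be generated by the Weyl group and $-1$. Pick $X\in\ft$ with trivial stabilizer in $\Gamma$ and $3|X|<\rho_0$, and set
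\[
X_{12}=X,\qquad X_{23}=2X,\qquad X_{13}=3X.
\]
Take small balls $D_{rs}\subset\ft$ about these points, with closures in $\{0<|Y|<\rho_0\}$, all of whose $\Gamma$-translates are disjoint. The open set $\exp(\pm\Ad_GD_{rs})$ maps onto $D_{rs}$ by an invariant submersion $Y_{rs}$, and $\rho=|Y_{rs}|$ there. Define
\[
f_{rs}(Y)=c_{rs}+\bar a_{rs}^{-1}\big(\pm|Y|+|Y-X_{rs}|^2\big),
\]
with the minus sign for $rs=13$ only, and with $c_{rs}$ chosen so that $f_{rs}(X_{rs})=V_0(\exp X_{rs})$.

Both $f_{rs}$ and $V_0\circ\exp$ have nonzero differential at $X_{rs}$. Since $\dim\ft\geq2$, each is the first coordinate of a positively oriented chart. So $f_{rs}=V_0\circ\exp\circ\phi_{rs}$ near $X_{rs}$, for an orientation-preserving germ of a diffeomorphism $\phi_{rs}$ fixing $X_{rs}$. Such a germ extends to a compactly supported diffeomorphism of $D_{rs}$ \cite{Pal}. Replace $V_0$ by $V_0\circ\exp\circ\phi_{rs}\circ Y_{rs}$ on the three open sets, and call the result $V_1$. No critical point has been created.

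Let $F=\sum_{r<s}\bar a_{rs}V_1(E_{rs})$ on $G^3$, and let $p=(e,\exp X,\exp3X)$. Evaluate each $Y_{rs}$ at $E_{rs}$. There is an $\eta>0$ such that, whenever all $|Y_{rs}-X_{rs}|\leq\eta$,
\begin{equation}\label{tri}
F-F(p)=\rho(E_{12})+\rho(E_{23})-\rho(E_{13})+\sum_{r<s}|Y_{rs}-X_{rs}|^2\geq\sum_{r<s}|Y_{rs}-X_{rs}|^2.
\end{equation}

\emph{Step 2: the whole graph.} Put $V=V_1+W_e$. For small $\delta$ we have $V_1=V_0$ on $\{\rho\leq\delta\}$, so the critical points and their Hessians are still those of $V_0$. Lift $p$ to $\cG$ and choose one representative node in each part. Let $U$ consist of the configurations whose representatives satisfy $|Y_{rs}-X_{rs}|<\eta$ and whose edges within parts are shorter than $\delta$.

On $\overline U$, every agent is within $n\delta$ of its representative. The edges between parts thus contribute $F+O(\delta)$ plus a constant to $V_T$. The other edges contribute at least as much as at $p$, and at least $\min a_{ij}$ more if one of them has length $\delta$. By \eqref{tri},
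\[
V_T-V_T(p)\geq\min\{\eta^2,\ \min a_{ij}\}-O(\delta)>0\quad\text{on }\partial U
\]
for small $\delta$. Hence $U$ is a trap.

\emph{Step 3: analyticity, in any rank.} Partial sums of the character expansion approximate $V$ in $C^2$ by analytic invariant functions. Among invariant functions, having a trap and being a polar potential are $C^2$-open conditions. If $V_0$ is \eqref{standard}, a close approximation has exactly one critical point near each of those of $V_0$, it is nondegenerate, and there are no others. By \eqref{invol} these points have not moved, so the approximation is $G$-polar Morse.
\end{pf}

\section{Consensus on Simply Connected Groups}

The potential just constructed pushes one pair of agents apart. If this is ruled out, simply connected groups tolerate many cycles.

\begin{thm}\label{thm:sp}
Let $G$ be simply connected of rank at least two. Then $\cG$ is monostable for every attractive potential if and only if it is series-parallel.
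\end{thm}

This follows from Lemmas \ref{lem:exist} and \ref{lem:lock} and the two lemmas below.

\subsection{Series-Parallel Graphs}

\begin{lem}
If $G$ is simply connected, a series-parallel graph is monostable for every attractive potential.
\end{lem}

\begin{pf}
Extend $\cG$ to a 2-tree with edge set $\mathcal{E}'$, orient its edges, and define
\[
Q:G^n\to\mathfrak{A}^{\mathcal{E}'},\qquad Q(g)=\big(q(E_{ij})\big)_{ij\in\mathcal{E}'}.
\]
Let $P$ be the set of tuples whose three entries on each triangle of the 2-tree, read with a cyclic orientation, form a point of $\Delta$. Reversing an edge acts linearly on its entry. So $P$ is convex by Theorem \ref{thm:convex}(a), and it contains $0$.

We claim that the image of $Q$ is $P$ and that its fibers are connected. We use the fact that a compact space which maps continuously onto a connected Hausdorff space, with connected fibers, is connected. For a single edge, a fiber is the product of $G$ and a conjugacy class. Suppose that a node $k$ is attached to an edge $ij$. Given $g_i$ and $g_j$, a choice of $g_k$ with prescribed classes on the new edges is a factorization
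\[
g_i^{-1}g_j=(g_i^{-1}g_k)(g_k^{-1}g_j)
\]
with factors in prescribed classes. One exists exactly when the new triangle gives a point of $\Delta$, and by Theorem \ref{thm:convex}(b) these factorizations form a connected set. The claim follows by induction.

Given $p\in G^n$, the segment from $0$ to $Q(p)$ lies in $P$. Its preimage under $Q$ is therefore connected, and it contains $p$ and $M_C$. Over the point $tQ(p)$, the energy is
\[
\sum_{\{i,j\}\in\mathcal{E}}a_{ij}V\big(\exp(t\,q(E_{ij}(p)))\big)\leq V_T(p),
\]
because $V$ is attractive. Lemma \ref{lem:flow}(b) applies.
\end{pf}

\subsection{The Complete Graph on Four Nodes}

\begin{lem}\label{lem:K4}
If $G$ is simply connected of rank at least two, then $K_4$ has a locked configuration.
\end{lem}

The agents will form a square close to a great circle of a subgroup $SU(2)$, and they will be spread along a line in a commuting direction. If the sides of the square shrink, its diagonals have to shrink much faster. The triangle inequality along the line forbids this.

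\medskip
\begin{pf}
\emph{Step 1: the configuration.} Let $\beta$ be the highest root of a simple factor of $G$, and let $A=\beta^\vee$. Every other positive root has $\alpha(A)\in\{0,1\}$. The subgroup with Lie algebra $\mathbb{R}A\oplus\fm_\beta$ is a copy of $SU(2)$, the unit quaternions. It commutes with $\ft'=\ker\beta=A^\perp\cap\ft$, which is nonzero. Put
\[
L=SU(2)\exp\ft',\qquad\fm=\bigoplus_{\alpha>0,\ \alpha\neq\beta}\fm_\alpha,
\]
so that $\fm$ is the orthogonal complement of the Lie algebra of $L$. Choose a nonzero $H\in\ft'$ with $|\alpha(H)|<1/10$ for all roots, and with $\alpha(H)>0$ for all positive roots satisfying $\alpha(A)=0$. A small multiple of the projection to $\ft'$ of a generic dominant vector will do. For small $\tau\geq0$, define
\[
p^\tau_k=x^\tau_k\exp(kH),\qquad x^\tau_{1,2}=\pm\cos\tau+\mathbf{j}\sin\tau,\qquad x^\tau_{3,4}=\pm\mathbf{i}\cos\tau+\mathbf{j}\sin\tau.
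\]
Call $12$ and $34$ the \emph{diagonals}, and the other four edges the \emph{sides}. Note that $p^0\in\mathbb{T}^4$.

\emph{Step 2: an auxiliary energy.} For $g\in G^4$ and $i<j$, put
\[
q_{ij}=q(g_i^{-1}g_j),\qquad\theta_{ij}=\tfrac12\beta(q_{ij}),\qquad h_{ij}=\langle H,q_{ij}\rangle.
\]
Define $F=\lambda F_1+F_2$, where $\lambda>0$ will be large and
\[
F_1=2+\cos\theta_{12}+\cos\theta_{34}-\sum_{\text{sides}}\cos\theta_{ij},\qquad F_2=h_{12}+h_{23}+h_{34}-h_{14}.
\]
Let $l\in L^4$ be near $p^0$. Write $l_k=x_k\exp Z_k$, with $x_k\in SU(2)$ near $x_k^0$ and $Z_k\in\ft'$ near $kH$. Then
\begin{equation}\label{qL}
q_{ij}(l)=\angle(x_i,x_j)\,A+Z_j-Z_i,
\end{equation}
because the right side lies in $\mathfrak{A}$ by the choice of $H$. Consequently
\begin{equation}\label{FL}
F(l)=\tfrac{\lambda}{2}\,|x_1+x_2-x_3-x_4|^2\geq0,\qquad F(p^\tau)=0.
\end{equation}

For each error $c$ of $p^0$, the map $\Ad_c-1$ is invertible on $\fm$. So $(w,l)\mapsto e^wle^{-w}$ is a local diffeomorphism $\fm\times L\to G$ at $(0,c)$. This has two consequences. First, $\cos\theta_{ij}$ and $h_{ij}$ are smooth near $p^0$, since by \eqref{qL} they are smooth for errors in $L$. Second, by applying it to the edge $14$, we can move any configuration near $p^0$, using $G\times G$, to the form
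\begin{equation}\label{slice}
(l_1,\ l_2e^{v_2},\ l_3e^{v_3},\ l_4),
\end{equation}
with $l\in L^4$ near $p^0$ and $v=(v_2,v_3)\in\fm^2$ small. Conjugation by $\exp\ft'$ preserves $F$, fixes $l$, and fixes no nonzero vector of $\fm$. Hence the derivative of $F$ in $v$ vanishes at $v=0$, for every such $l$.

\emph{Step 3: for large $\lambda$, the Hessian of $F$ in $v$ at $p^0$ is positive definite.} The Hessians of $F_1$ and $F_2$ are invariant under conjugation by $\mathbb{T}$. Distinct root planes are inequivalent representations of $\mathbb{T}$, so it suffices to take $v_2,v_3$ in a single $\fm_\alpha$.

Let $Y\in\ft$ satisfy $\alpha(Y)=2\gamma\in(0,2\pi)$, and let $u,u'\in\fm_\alpha$ be small. Write $Y=\gamma\alpha^\vee+Y'$, where $Y'$ commutes with $\fm_\alpha$. In the quaternions attached to $\alpha$, and with the quaternion norm on $\fm_\alpha$,
\[
\mathrm{Re}\,(e^{-u}e^{\mathbf{i}\gamma}e^{u'})=\cos\gamma\,\Big(1-\frac{|u|^2+|u'|^2}{2}\Big)+\langle u,e^{\mathbf{i}\gamma}u'\rangle+\cdots.
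\]
So $e^{-u}e^Ye^{u'}$ is conjugate to $\exp(Y+\kappa\alpha^\vee)$, where up to terms of third order $2\kappa$ equals
\[
B_\gamma(u,u')=\frac{\cos\gamma\,(|u|^2+|u'|^2)-2\langle u,e^{\mathbf{i}\gamma}u'\rangle}{\sin\gamma}.
\]
We have $B_\gamma(0,u)=B_\gamma(u,0)=\cot\gamma\,|u|^2$ and $B_\gamma(u,u')\geq-\tan(\gamma/2)\,(|u|^2+|u'|^2)$. For angles in $(0,\pi/3)$, we also have $\cot\gamma>1/\sqrt3>\tan(\gamma'/2)$. Therefore:
\begin{quote}
$(*)$ Along a path of three edges with fixed ends, whose angles $\gamma$ lie in $(0,\pi/3)$, the sum of the forms $B_\gamma$ is positive definite.
\end{quote}
This estimate involves only the norms of the two displacements.

We apply the formula to the errors $e^{-v_i}(p_i^0)^{-1}p_j^0\,e^{v_j}$, with $v_1=v_4=0$. The error on $14$ does not vary. On $12$, $34$, $13$ and $24$, the middle factor is $\exp q_{ij}(p^0)$. On $23$ it becomes $\exp q_{23}(p^0)$ after conjugation by $\mathbf{j}\in SU(2)$. This conjugation acts on $\ft$ as the reflection in $\beta$. It preserves $\fm_\alpha$ if $\alpha(A)=0$. If $\alpha(A)=1$, it replaces $\alpha$ by the positive root $\beta-\alpha$, which has the same length and the same inner product with $\beta$.

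Suppose that $\alpha(A)=0$. Then $\beta(\alpha^\vee)=0$, so the vectors $q_{ij}(p^0)+\kappa\alpha^\vee$ stay in $\mathfrak{A}$ and no $\theta_{ij}$ changes. The Hessian of $F_1$ is zero. That of $F_2$ is $\langle H,\alpha^\vee\rangle>0$ times the sum of the $B_\gamma$ along the path $1,2,3,4$, with $\gamma=\alpha(H)/2$. It is positive definite by $(*)$.

Suppose that $\alpha(A)=1$. On the sides, $q_{ij}(p^0)$ is interior to $\mathfrak{A}$ and $\theta_{ij}=\pi/2$. They contribute to the Hessian of $F_1$ the factor $\beta(\alpha^\vee)/2>0$ times the sum of the $B_\gamma$ along the path $1,3,2,4$. Here $|\gamma-\pi/4|<1/10$, so this is positive definite by $(*)$. The terms $\cos\theta_{12}$ and $\cos\theta_{34}$ are at their minimum value $-1$, so their Hessians are positive semidefinite. A large $\lambda$ then dominates the Hessian of $F_2$.

Fix such a $\lambda$, with also $\lambda\pi/2>3|H|^2$. In the form \eqref{slice}, Taylor's theorem now gives $F\geq F(l)+c_0|v|^2$ with $c_0>0$. By \eqref{FL}, we have $F\geq0$ on a neighborhood $\mathcal{O}$ of $p^0$, and every zero of $F$ in $\mathcal{O}$ is equivalent under $G\times G$ to a configuration in $L^4$ near $p^0$.

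\emph{Step 4: locking.} Write $F=2\lambda+\sum_{i<j}f_{ij}(q_{ij})$, with smooth functions $f_{ij}$ on $\ft$. Consider the derivative of $f_{ij}(t\,q_{ij}(p^\tau))$ at $t=1$. On a side it is at least $\lambda\theta_{ij}\sin\theta_{ij}-3|H|^2$, where $\cos\theta_{ij}=\sin^2\tau$. On a diagonal it is $|H|^2-\lambda(\pi-2\tau)\sin2\tau$. Fix $\tau>0$ so small that all six derivatives are positive and $p=p^\tau$ lies in $\mathcal{O}$. All the $q_{ij}(p)$ are then interior to $\mathfrak{A}$, so they lie in $\Omega$.

Let $g\in\cS(p)$ be close to $p$. Then $q_{ij}(g)=t_{ij}q_{ij}(p)$, with $t_{ij}\leq1$ close to $1$. Hence $F(g)\leq F(p)=0$, with equality only if all $t_{ij}=1$. By Step 3, equality holds, and $g$ is equivalent to some $l\in L^4$ near $p^0$.

By \eqref{qL}, this $l$ has $Z_j-Z_i=(j-i)H$, and its $x_k$ have the same Gram matrix as the $x^\tau_k$. The latter span only three dimensions, so the two quadruples differ by an element of $SO(4)$, that is, by a map $x\mapsto axb^{-1}$ with $a,b\in SU(2)$. Thus $g$ lies in the $G\times G$ orbit $\cK$ of $p$. Since $\cS(p)$ is invariant, this compact orbit is open in $\cS(p)$, and $p$ is locked.
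\end{pf}

\section{Consensus on $SU(2)$}

It remains to treat the unit quaternions $SU(2)=\mathbb{S}^3\subset\mathbb{R}^4$. We write $x_i$ for the agents and measure distance by angle. An invariant function has the form $V(x)=\varphi(\mathrm{Re}\,x)$ with $\varphi$ smooth on $[-1,1]$, so that
\[
V_T=\sum_{\{i,j\}\in\mathcal{E}}a_{ij}\,\varphi(\langle x_i,x_j\rangle).
\]
A radial maximum of $V$ before the antipode would be followed by a second local minimum. Hence $V$ is a polar potential exactly when $\varphi'<0$ on $[-1,1]$. The polar potentials on $SU(2)$ are thus the $G$-polar Morse functions, and they are all attractive.

\subsection{Nets of Cables}

For $\ell\in[0,\pi]^{\mathcal{E}}$, let $\cC(\ell)$ be the set of configurations in which each edge $ij$ has length at most $\ell_{ij}$. We say that a graph \emph{can hold the sphere} if $\cC(\ell)$ is disconnected for some $\ell$. The name recalls Besicovitch's problem about nets on $\mathbb{S}^2$ \cite{Bes}.

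\begin{thm}\label{thm:cable}
For $G=SU(2)$, the following are equivalent.
\begin{enumerate}[(a)]
\item $\cG$ is monostable for every attractive potential.
\item $\cG$ is monostable for every polar potential.
\item $\cG$ cannot hold the sphere.
\end{enumerate}
The family $\mathcal{N}$ of graphs that cannot hold the sphere is closed under taking minors.
\end{thm}

\begin{pf}
Clearly (a) implies (b). On $SU(2)$, we have $\cS(p)=\cC(\ell)$ when $\ell$ lists the edge lengths of $p$. For attractive $V$, this set lies in $\{V_T\leq V_T(p)\}$. So (c) implies (a) by Lemma \ref{lem:flow}(b).

Suppose that some $\cC(\ell)$ is disconnected. Since $M_C$ is connected, $\cC(\ell)$ has a nonempty open and closed subset $\cK_0$ that misses $M_C$. Let $p$ minimize the sum of the edge lengths on $\cK_0$. All edge lengths are then constant on $\cK=\cK_0\cap\cS(p)$, so $p$ is locked. Lemma \ref{lem:lock} with $V_0=1-\mathrm{Re}\,x$ shows that (b) fails.

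Finally, setting $\ell_{ij}=0$ contracts an edge, setting $\ell_{ij}=\pi$ deletes it, and an isolated node contributes a connected factor to $\cC(\ell)$. So a graph can hold the sphere if one of its minors can.
\end{pf}

\subsection{Graphs of Treewidth Three}

A configuration lying in a great subsphere can be destabilized by pushing it off that subsphere; see \cite[Lemma 11]{CRMB}. We apply this idea to a piece of the network, which we find from the treewidth. The link between treewidth and the kernels of matrices supported on a graph appears in \cite{CdV}.

\begin{thm}\label{thm:tw}
Let $\cG$ have treewidth at most three, and let $V$ be a polar potential on $SU(2)$. Then the Hessian of $V_T$ has a negative eigenvalue at every critical point outside $M_C$. Hence $\cG\in\mathcal{N}$, and if $V$ is real-analytic, both flows converge to consensus from almost every initial state.
\end{thm}

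\begin{pf}
At a critical point $x$, put $M_{ij}=a_{ij}\varphi'(\langle x_i,x_j\rangle)<0$ on edges, and $M_{ij}=0$ for other pairs $i\neq j$. Criticality means that the diagonal of the symmetric matrix $M$ can be chosen so that
\begin{equation}\label{stress}
\sum_jM_{ij}x_j=0\qquad\text{for all }i.
\end{equation}
Differentiating twice along geodesics gives, for tangent vectors $v_i\perp x_i$,
\begin{equation}\label{hess}
\mathrm{Hess}(v,v)=\sum_{i,j}M_{ij}\langle v_i,v_j\rangle+\sum_{\{i,j\}\in\mathcal{E}}a_{ij}\varphi''(\langle x_i,x_j\rangle)\,r_{ij}(v)^2,
\end{equation}
where $r_{ij}(v)=\langle v_i,x_j\rangle+\langle x_i,v_j\rangle$. Assume that this form is positive semidefinite. We show that $x\in M_C$.

Number the nodes as in Section 2.1. We claim that the leading $k\times k$ block of $M$ is positive definite for every $k<n$. Otherwise take the first $k$ that fails, and put $B=B_k$. The set $\partial B$ of its outside neighbors has one, two or three elements. The block $M_B$ on $B$ is not positive definite, while the block on $B\setminus\{k\}$ is. By interlacing, $M_B$ has exactly one eigenvalue $\mu\leq0$. By the Perron--Frobenius theorem, it has an eigenvector $f$ with positive entries. For $j\in\partial B$, put $c_j=\sum_{i\in B}f_iM_{ij}<0$.

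The vectors $x_i$ with $i\in B\cup\partial B$ span at most three dimensions. Indeed, if $\mu<0$, then $M_B$ is invertible, and \eqref{stress} expresses them all through the $x_j$ with $j\in\partial B$. If $\mu=0$, then \eqref{stress} gives $\sum_{j\in\partial B}c_jx_j=0$, so these $x_j$ span at most two dimensions. The invertible block on $B\setminus\{k\}$ then expresses the remaining vectors through them and $x_k$.

Choose a unit vector $u$ orthogonal to this span. Put $v_i=f_iu$ on $B$ and $v_i=0$ elsewhere. Every $r_{ij}(v)$ vanishes, so $\mathrm{Hess}(v,v)=\mu|f|^2$, whatever $\varphi''$ may be. Thus $\mu=0$, and $v$ lies in the kernel of the semidefinite form. But if $v'$ equals $u$ at one node $j\in\partial B$ and vanishes elsewhere, then $\mathrm{Hess}(v,v')=c_j\neq0$. This contradiction proves the claim.

By the claim and interlacing, the singular matrix $M$ has $0$ as its least eigenvalue. Its kernel is therefore spanned by a positive vector. By \eqref{stress}, the unit vectors $x_i$ are positive multiples of one another, so $x\in M_C$. The remaining statements follow from Lemma \ref{lem:flow}(c) and Theorem \ref{thm:cable}.
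\end{pf}

\textbf{Note:} The octahedron has treewidth four and satisfies the same conclusion. The block of $M$ between two opposite faces has zero diagonal and negative entries elsewhere, so it is invertible. Hence $\dim\ker M\leq3$, and some unit vector $u$ is orthogonal to all the $x_i$. Off $M_C$, the least eigenvalue of $M$ is negative by the Perron--Frobenius theorem. Its eigenvector $f$ gives the negative direction $v_i=f_iu$ in \eqref{hess}.

\subsection{Two Graphs that Hold the Sphere}

The \emph{hexagonal bipyramid} consists of a 6-cycle and two further nodes, each joined to the six nodes of the cycle. It is planar.

\begin{thm}\label{thm:obs}
The graph $K_5$ and the hexagonal bipyramid can hold the sphere. Consequently the graphs in $\mathcal{N}$ have bounded treewidth, and $\mathcal{N}$ omits all sufficiently large square grids.
\end{thm}

\begin{pf}
In each case we give a configuration $p\notin M_C$, with edge lengths $\ell$, such that all nearby points of $\cC(\ell)$ are congruent to $p$. The $O(4)$ orbit of $p$ is then open and closed in $\cC(\ell)$, which is thus disconnected. The last statement follows because $\mathcal{N}$ is minor-closed and every planar graph is a minor of a large grid.

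\emph{The graph $K_5$.} As in the tetrahedral example of \cite{CRMB}, take the regular simplex, with $\langle x_i,x_j\rangle=-1/4$. A nearby configuration satisfies a relation $\sum c_ix_i=0$ with all $c_i>0$. If it lies in $\cC(\ell)$, then
\[
0=\Big|\sum_ic_ix_i\Big|^2\geq\sum_ic_i^2-\frac14\sum_{i\neq j}c_ic_j=\frac14\sum_{i<j}(c_i-c_j)^2\geq0.
\]
So all the inner products still equal $-1/4$.

\emph{The bipyramid.} We wind the cycle twice about the two apexes and track the total angle, as in Connelly's study of suspensions \cite{Con78}. It is convenient to represent the agents by vectors of fixed lengths, not necessarily one. Shortening an edge then means increasing an inner product. In $\mathbb{R}^4=\mathbb{C}\times\mathbb{R}^2$, take the apexes $y_+=(0,1,0)$ and $y_-=(0,0,1)$. With $\epsilon=1/11$ and $k\in\mathbb{Z}/6$, take
\[
y_k=(e^{2\pi\mathrm{i}k/3},a_k,b_k),\qquad(a_k,b_k)=\begin{cases}(1,\ \epsilon),&k\text{ even},\\(-3,\ -5\epsilon),&k\text{ odd}.\end{cases}
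\]
For a nearby configuration, write $s=\langle y_+,y_-\rangle$, $a_k=\langle y_k,y_+\rangle$ and $b_k=\langle y_k,y_-\rangle$. Let $z_k$ be the projection of $y_k$ onto the plane orthogonal to $y_+$ and $y_-$. Then
\begin{equation}\label{proj}
\langle z_k,z_l\rangle=\langle y_k,y_l\rangle-\frac{a_ka_l+b_kb_l-s(a_kb_l+a_lb_k)}{1-s^2}.
\end{equation}
The oriented angles $\phi_k$ from $z_k$ to $z_{k+1}$ are close to $2\pi/3$, and their sum is a multiple of $2\pi$. Hence $\sum_k\phi_k=4\pi$.

By \eqref{proj}, $\cos\phi_0$ is a smooth function of $s$ and of the five edge products $\langle y_0,y_1\rangle$, $a_0$, $a_1$, $b_0$, $b_1$. At $p$, its partial derivatives in these five variables are
\[
1,\qquad-a_1-\tfrac{a_0}{2}=\tfrac52,\qquad-a_0-\tfrac{a_1}{2}=\tfrac12,\qquad-b_1-\tfrac{b_0}{2}=\tfrac{9\epsilon}{2},\qquad-b_0-\tfrac{b_1}{2}=\tfrac{3\epsilon}{2}.
\]
They are positive, and they remain so nearby. If the five products keep their values at $p$, then up to $O(s^3)$,
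\begin{align*}
|z_0|^2&=1+2\epsilon s-(1+\epsilon^2)s^2,\\
|z_1|^2&=1+30\epsilon s-(9+25\epsilon^2)s^2,\\
\langle z_0,z_1\rangle&=-\tfrac12-8\epsilon s+(3+5\epsilon^2)s^2.
\end{align*}
It follows that
\[
4\langle z_0,z_1\rangle^2-|z_0|^2|z_1|^2=(202\epsilon^2-2)s^2+O(s^3),
\]
which is negative for small $s\neq0$.

Thus, near $p$ in $\cC(\ell)$, we have $\cos\phi_0\geq-1/2$, with equality only if $s=0$ and the five products are unchanged. The same computation applies to every $\phi_k$, since each edge of the cycle joins an even node to an odd one. Six angles that are at most $2\pi/3$ and sum to $4\pi$ all equal $2\pi/3$. So $s=0$, no edge product has changed, and the configuration is congruent to $p$.
\end{pf}

Combining the cases answers the question about complete graphs in \cite{SBM}, in its potential-independent form.

\begin{cor}
With any positive weights, $K_n$ is monostable for every attractive potential on $G$ if and only if $n\leq2$ when $G$ is not simply connected, $n\leq3$ when $G$ is simply connected of rank at least two, and $n\leq4$ when $G\cong SU(2)$.
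\end{cor}

\section{Conclusion and Future Work}

The graphs that are monostable for every attractive potential have been determined on all nontrivial compact connected groups other than $SU(2)$. They are those of treewidth one if the group is not simply connected, and those of treewidth at most two if it is. For polar potentials, the tree theorem of \cite{SBM} cannot be extended to any other graph, except on $SU(2)$. There it extends to treewidth three, and it fails for all graphs of large treewidth.

Two problems remain. The family $\mathcal{N}$ has finitely many excluded minors, and we have not listed them. Treewidth alone does not describe it, since the octahedron belongs to it and $K_5$ does not. Planarity does not guarantee membership either. Secondly, on series-parallel graphs in higher rank, we have excluded attractors away from consensus, but not degenerate equilibria that attract a set of positive measure. It would be useful to know whether consensus is almost global there for analytic potentials that are both polar and attractive.

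\end{document}
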